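# A Short Proof That OR-Gate Distributions Are Exactly Learnable

Claude

*Autonomous unpublished manuscript*

## 1 Introduction and History

We give a short, self-contained proof that a depth-one circuit of OR gates can be reconstructed from its outputs on hidden random inputs. This is the main theorem on OR gates (Theorem 2) in the paper of Kearns, Mansour, Ron, Rubinfeld, Schapire and Sellie [6]. For $n$ gates of fan-in at most $k$, their algorithm succeeds with probability $1-\delta$ in time

$$O\big(n^2(2k)^{2k+\log k+1}(\log^2 k+\log(n/\delta))\big). \tag{1}$$

Our proof consists of a Chernoff bound, one inclusion-exclusion formula and a halving argument. It also lowers the dependence on $k$ from $k^{(2+o(1))k}$ to $k^{(1+o(1))k}$.

The difficulty in the problem is that $r$ gates may all output 0 with probability as small as $2^{-kr}$. A learner that relies on such events, and is to run in time $k^{O(k)}$, can examine only $O(\log k)$ gates at once. Kearns et al. add one gate at a time, and determine how it meets each *basic block*, a class of inputs that the earlier gates do not distinguish. Describing a block can take about $k$ gates. To get down to $O(\log k)$, they invoke a uniqueness theorem of Kahn, Linial and Samorodnitsky [4], which they make algorithmic by an exhaustive search through $O(k^{2k})$ wirings.

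We know of no other proof that achieves (1). Kearns and Mansour [5] extend the method to noisy-OR networks. They keep the blocks and the search, but examine $k+1$ gates at once, and they do not obtain (1). Chakrabarty and Huang [1] reconstruct a set system from the sizes of its unions by refining one coordinate at a time. Their queries can involve nearly all $n$ sets, and here the corresponding events can be exponentially rare in $n$.

Our approach is to recover one *input* at a time, together with all of its wires, and to let the algorithm choose which input comes next. A prescribed input may be expensive to identify, but among the at most $k$ inputs of a gate, *some* input can be identified using $\log k$ further gates. We find that input, subtract it from all later counts, and repeat. Basic blocks, the uniqueness theorem and the exhaustive search are then unnecessary.

The ingredients are known. Reading union sizes from the sample and combining them by inclusion-exclusion is taken from Kearns et al. [6]. Isolating a vector by repeatedly following the minority value of a coordinate is a standard argument for witness sets [7], and is used in the population recovery work of Wigderson and Yehudayoff [10]. Alternating it with deletion gives the usual logarithmic bound on recursive teaching dimension (see Doliwa et al. [2]). Halpern and Sontag [3] subtract the effect of already learned hidden variables in noisy-OR networks of known structure. Our contribution is to observe that halving and deletion, applied to the inputs of a single gate, suffice for the whole theorem.

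Section 3 contains the complete proof. In Section 4, on which that proof does not depend, we show that exact learning requires $k^{(1-o(1))k}$ observations, so the new exponent is asymptotically optimal.

## 2 Preliminaries

We write $[n]=\{1,\ldots,n\}$, and $\log$ denotes the base-two logarithm. We assume $n,k\ge 1$ and $0<\delta\le 1/2$, since a larger $\delta$ can be replaced by $1/2$. Reading a bit of an observation and operating on an index or counter take unit time.

**Definition 1** *A $k$-OR circuit is given by sets $S_1,\ldots,S_n$ of input bits, each of size at most $k$. Its output $y_j$ is the OR of the bits in $S_j$. The class $OR_n^k$ consists of the distributions of $\vec y=(y_1,\ldots,y_n)$ that such circuits produce from independent, uniformly random inputs.*

**Definition 2** *A class of distributions is* exactly learnable with a generator *in time $t$ if there is an algorithm with the following property. Given $\delta$ and independent observations from any $D$ in the class, it halts within time $t$, and with probability at least $1-\delta$ it returns a circuit whose output on uniformly random inputs has distribution exactly $D$.*

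We discard inputs that feed no gate, so a $k$-OR circuit has $\ell\le kn$ inputs. The *column* of an input is the nonzero vector $\vec c\in\{0,1\}^n$ in which $c_j=1$ exactly when that input belongs to $S_j$. Up to the names of its inputs, a circuit is the same thing as its multiset of columns. We always count columns with multiplicity. The fan-in bound says that for each $i$, at most $k$ columns have $c_i=1$.

For $T\subseteq[n]$, let $u(T)=|\bigcup_{j\in T}S_j|$. The gates in $T$ all output 0 exactly when all of their inputs are 0, so

$$p_T:=\mathbf{Pr}[\,y_j=0\text{ for all }j\in T\,]=2^{-u(T)}. \tag{2}$$

We use the following Chernoff bound [9]. If an event of probability $p$ occurs with frequency $\hat p$ in $m$ independent trials, then $\mathbf{Pr}[\,|\hat p-p|>p/4\,]\le 2e^{-mp/48}$.

## 3 Learning OR-Gate Distributions

**Theorem 1** *There is an algorithm that exactly learns $OR_n^k$ with a generator in time*

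$$O\big(n^2k^3(4k)^k\log(n/\delta)\big).$$

*With probability at least $1-\delta$, its hypothesis is the target circuit itself, up to the names of the inputs.*

Since $k^3(4k)^k\le 2k^k(4k)^k=2(2k)^{2k}$ for every $k\ge1$, this implies the bound (1).

**Proof:** We first show how to count the columns that satisfy a few given conditions. We then use these counts to extract the columns one by one.

Let $r=\lfloor\log k\rfloor+2$, so that $2^r\le 4k$. A *pattern* $P$ is a set of conditions of the form $c_j=0$ or $c_j=1$, at least one of which is of the second form. Let $N(P)$ be the number of target columns that satisfy every condition in $P$. The algorithm draws a single sample of

$$m=\big\lceil 48(4k)^k\ln(2n^r/\delta)\big\rceil$$

observations.

**Lemma 2** *There is a procedure that, given the sample and a pattern $P$ with $|P|\le r$, runs in time $O(krm)$. With probability at least $1-\delta$ over the sample, it returns $N(P)$ for all such patterns simultaneously.*

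**Proof:** There are at most $n^r$ nonempty sets $T\subseteq[n]$ of size at most $r$, and by (2) each has $p_T\ge 2^{-kr}\ge(4k)^{-k}$. By the Chernoff bound and a union bound, with probability at least $1-\delta$ every one of the corresponding sample frequencies satisfies $\frac34p_T\le\hat p_T\le\frac54p_T$. Since $2^{-1/2}<\frac34$ and $\frac54<2^{1/2}$, the integer nearest to $-\log\hat p_T$ is then $u(T)$. We can thus compute any one of these values in time $O(rm)$. Also, $u(\emptyset)=0$.

Suppose that $P$ requires $c_j=1$ for $j\in A$ and $c_j=0$ for $j\in B$. Exactly $\ell-u(T)$ columns vanish on a given set $T$. We want the number that vanish on $B$ but at no coordinate of $A$, which by inclusion-exclusion is

$$N(P)=\sum_{R\subseteq A}(-1)^{|R|}\big(\ell-u(B\cup R)\big)=-\sum_{R\subseteq A}(-1)^{|R|}\,u(B\cup R).$$

The unknown $\ell$ cancels because $A\ne\emptyset$. The last sum has at most $2^r\le4k$ terms, each involving a set of size at most $r$. □(Lemma 2)

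Assume from now on that the event of Lemma 2 holds. The algorithm keeps a multiset $H$ of target columns found so far, initially empty. The columns that remain when $H$ is removed from the target multiset are called *missing*. Let $M(P)$ be the number of missing columns that satisfy $P$. For $|P|\le r$, we compute $M(P)$ by subtracting from $N(P)$ the number of members of $H$ that satisfy $P$.

The following subroutine reads off a missing column. Whenever the candidates disagree on a coordinate, it follows the minority.

> FIND($i$): Start with $P=\{c_i=1\}$. For $j=1,\ldots,n$:
>
> 1. Compute $M_b=M(P\cup\{c_j=b\})$ for $b=0,1$.
> 2. If just one $M_b$ is positive, set $v_j=b$ and leave $P$ unchanged.
> 3. If both are positive, choose $b$ minimizing $M_b$, set $v_j=b$, and add the condition $c_j=b$ to $P$.
>
> Return $\vec v=(v_1,\ldots,v_n)$.

**Lemma 3** *If some missing column has $c_i=1$, then* FIND($i$) *returns such a column, and it evaluates $M$ only on patterns of size at most $r$.*

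**Proof:** We claim that after $j$ rounds, every missing column satisfying $P$ begins with $v_1,\ldots,v_j$, and

$$1\le M(P)\le k/2^{|P|-1}. \tag{3}$$

For $j=0$ this follows from the hypothesis and the fan-in bound. Suppose that the claim holds at the start of a round. Then (3) gives $|P|\le\lfloor\log k\rfloor+1=r-1$, so the two patterns in step 1 have size at most $r$. Since $M_0+M_1=M(P)\ge1$, either step 2 or step 3 applies.

In step 2, all missing columns satisfying $P$ already have $c_j=v_j$. In step 3, the new condition enforces this, and the new value of $M(P)$ is positive and at most half the old one. In both cases the claim is preserved.

After $n$ rounds, some missing column satisfies $P$, and this column equals $\vec v$. □(Lemma 3)

The learning algorithm is now as follows.

> For $i=1,\ldots,n$: while $M(\{c_i=1\})>0$, add one copy of FIND($i$) to $H$.
>
> Output the circuit whose columns are $H$.

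By Lemma 3, each call to FIND moves one missing column into $H$. So $H$ remains a sub-multiset of the target columns, and there are at most $kn$ calls. Once phase $i$ has ended, no missing column has $c_i=1$. Every column is nonzero, so after phase $n$ none is missing, and the output is the target circuit.

For the running time, note that $M$ is evaluated $O(kn^2)$ times. In phase $i$ every pattern contains $c_i=1$, so the subtraction involves only the at most $k$ members of $H$ with $c_i=1$. We list these at the start of the phase in time $O(kn)$, and extend the list as columns are found. Each evaluation of $M$ therefore takes time $O(krm)$. Since $m=O((4k)^k\,r\log(n/\delta))$ and $r^2=O(k)$, the total time, including that for reading the sample, is

$$O(n^2k^2rm)=O\big(n^2k^3(4k)^k\log(n/\delta)\big).$$

To make this bound hold on bad samples as well, we halt with an arbitrary circuit if it is exceeded or if a step is undefined. □(Theorem 1)

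A small example shows why the order of recovery matters. Let the columns be $\vec e_1$ and $\vec e_1+\vec e_j$ for $2\le j\le k$, where the $\vec e_j$ are unit vectors. It takes $k-1$ conditions to separate $\vec e_1$ from the other columns. But one condition isolates any of the others, and once they have been subtracted, $\vec e_1$ stands alone.

## 4 A Hardness Result

We now show that the dependence on $k$ in Theorem 1 is nearly the best possible, whatever the form of the hypothesis and whatever the computation time. The construction starts from the familiar comparison of even and odd subsets, which shows that the last term of the inclusion-exclusion formula is not determined by the others (see [4, 8]). We add private inputs to each gate to make that term hard to observe.

**Theorem 4** *Let $k\ge4$ and $n\ge\log k+1$. If an algorithm exactly learns $OR_n^k$ with a generator, for $\delta=1/3$, from at most $m$ observations, then $m\ge\frac13(k/\log k)^k$.*

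**Proof:** Let $d=\lfloor\log(k/\log k)\rfloor+2$ and $s=k-2^{d-2}$. Since $k\ge4$, we have $\log\log k\ge1$ and $2\le d\le\log k+1\le n$. Moreover,

$$ds\ \ge\ (\log k-\log\log k+1)\cdot k\Big(1-\frac1{\log k}\Big)\ \ge\ k(\log k-\log\log k). \tag{4}$$

For $b\in\{0,1\}$, define a circuit $C_b$ with $d$ outputs. Its columns are $s$ copies of each unit vector, together with one further copy of each nonzero vector in $\{0,1\}^d$ whose weight is congruent to $b$ modulo 2. Every gate has fan-in $s+2^{d-2}=k$. Let $D_b$ be the output distribution of $C_b$, and let $u_b(T)$ denote its union sizes.

If $T$ is a proper subset of $[d]$, then exactly $2^{d-|T|-1}$ vectors of each parity vanish on $T$. Hence

$$u_0(T)=u_1(T)=s|T|+2^{d-1}-2^{d-|T|-1}.$$

For the full set, $u_1([d])=ds+2^{d-1}$ and $u_0([d])=u_1([d])-1$.

By (2) and inclusion-exclusion, the output vector whose set of zero coordinates is exactly $Z$ has probability

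$$\sum_{Z\subseteq T\subseteq[d]}(-1)^{|T|-|Z|}\,2^{-u_b(T)}$$

under $D_b$. Only the term $T=[d]$ depends on $b$. So at each of the $2^d$ points, $D_0$ and $D_1$ differ in absolute value by exactly $2^{-ds-2^{d-1}}$. The two distributions are therefore distinct, and their total variation distance is

$$2^{d-1}\cdot2^{-ds-2^{d-1}}\le2^{-ds}.$$

Adding $n-d$ gates to both circuits, each with a single new input, places the distributions in $OR_n^k$ and leaves this distance unchanged.

The event that the learner's hypothesis generates $D_0$ has probability at least $2/3$ when the target is $D_0$, and at most $1/3$ when the target is $D_1$. Samples of size $m$ from the two targets are within total variation distance $m2^{-ds}$. Thus $m2^{-ds}\ge1/3$, and (4) completes the proof. □(Theorem 4)

This lower bound concerns exact learning only, since it relies on two distributions that are extremely close.

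## References

[1] Deeparnab Chakrabarty and Zhiyi Huang. Testing coverage functions. In *Proceedings of the 39th International Colloquium on Automata, Languages and Programming*, 2012. arXiv:1205.1587.

[2] Thorsten Doliwa, Gaojian Fan, Hans Ulrich Simon, and Sandra Zilles. Recursive teaching dimension, VC-dimension and sample compression. *Journal of Machine Learning Research*, 15:3107–3131, 2014.

[3] Yonatan Halpern and David Sontag. Unsupervised learning of noisy-or Bayesian networks. In *Proceedings of the 29th Conference on Uncertainty in Artificial Intelligence*, 2013. arXiv:1309.6834.

[4] Jeff Kahn, Nathan Linial, and Alex Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica*, 16(4):465–477, 1996.

[5] Michael Kearns and Yishay Mansour. Exact inference of hidden structure from sample data in noisy-OR networks. In *Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence*, 1998. arXiv:1301.7391.

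[6] Michael Kearns, Yishay Mansour, Dana Ron, Ronitt Rubinfeld, Robert E. Schapire, and Linda Sellie. On the learnability of discrete distributions. In *Proceedings of the 26th Annual ACM Symposium on Theory of Computing*, pages 273–282, 1994.

[7] Eyal Kushilevitz, Nathan Linial, Yuri Rabinovich, and Michael Saks. Witness sets for families of binary vectors. *Journal of Combinatorial Theory, Series A*, 73(2):376–380, 1996.

[8] Nathan Linial and Noam Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10(4):349–365, 1990.

[9] Michael Mitzenmacher and Eli Upfal. *Probability and Computing*, Chapter 4. Cambridge University Press, 2005.

[10] Avi Wigderson and Amir Yehudayoff. Population recovery and partial identification. *Machine Learning*, 102(1):29–56, 2016.
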